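# Geometric Limits on Improving the Posterior Mode with a Prior Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing the copula of a prior, while keeping its marginals, moves the posterior mode. We determine, up to constants, how reliably this can bring the mode closer to a true parameter that lies in a given compact set $K$. We consider regular models with $d\ge2$ parameters and a positive, twice continuously differentiable baseline prior. The smallest attainable worst-case probability of failing to improve the mode is asymptotically comparable to the *fullness* of $K$, which measures the volume of small simplices with vertices in $K$. The lower bound covers every competing estimator. The upper bound is achieved by one smooth copula that does not depend on the sample size. The constants depend only on $d$ and the conditioning of the Fisher information. On regions where this conditioning is bounded, and for $\varepsilon<1/2$, the set where the limiting failure probability is at most $\varepsilon$ has largest possible Hausdorff dimension $d-1+\Theta(\varepsilon^2)$. Our construction also disproves the claim of Hagar and Stevens that a local maximum of the ratio of copula densities makes improvement asymptotically certain. At a strict local maximum, the probability of improvement can tend to zero.

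## 1 Introduction

### 1.1 Overview of Comparisons by Closeness

Pitman (1937) proposed comparing two estimators through the probability that one is closer to the true parameter than the other. This criterion depends on their joint distribution, so it can distinguish estimators that have the same limiting law. Sen (1986) studied closeness among best asymptotically normal estimators, and Ghosh, Sen and Mukerjee (1994) developed a second-order theory for smooth corrections of the maximum likelihood estimator.

A separate literature asks at how many parameter values an efficient estimator can be beaten. Le Cam (1953) showed that superefficiency is confined to Lebesgue null sets. Vovk (2009) proved countability for a strong form of superefficiency in one dimension. These results concern the marginal distribution of an estimator. They therefore say nothing about two posterior modes that differ by $O(1/n)$.

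### 1.2 Background on Copula-Based Priors

Let $\Theta\subseteq\mathbb R^d$, $d\ge2$, be a product of open intervals $I_1,\dots,I_d$. Fix marginal prior densities $f_j$ with distribution functions $F_j$. Two copula densities $c_1$ and $c_2$ define the priors

$$p_k(\theta)=c_k\big(F_1(\theta_1),\dots,F_d(\theta_d)\big)\prod_{j=1}^d f_j(\theta_j),\qquad k=1,2.$$

Elfadaly and Garthwaite (2017) and Wilson (2018) gave methods for eliciting such priors. We write $\tilde\theta^{(k)}$ for the posterior mode under $p_k$ with $n$ observations, and $\theta_0$ for the true parameter. We also write

$$\mathcal D_k=\|\tilde\theta^{(k)}-\theta_0\|_2,\qquad g=\log(p_2/p_1).$$

Since the marginals cancel, $g$ is the log-ratio of the copula densities.

### 1.3 Recent Developments with Posterior Modes

Michimae and Emura (2022) reported that certain copulas improve the accuracy of Bayesian ridge regression. Hagar and Stevens (2023) examined this suggestion for twice differentiable copula densities. Their Theorem 2 states that $\Pr(\mathcal D_2\le\mathcal D_1)$ tends to

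- (a) $1/2$ if $\nabla g(\theta_0)\ne0$, and
- (b) $1$ if $\theta_0$ is a local maximum of $g$.

They advised against selecting a copula in order to recover $\theta_0$ more accurately. However, their theorem does not limit the size of the region in which a copula can help. The stationary points of a smooth function can have positive measure, and rough or hierarchical priors are not covered.

### 1.4 Contributions

We give lower and upper bounds, matching up to constants, for the reliability of improvement on every compact set. In particular, we characterize the compact sets on which a copula can improve the mode with probability tending uniformly to one. In two dimensions, a circle is such a set and the boundary of a square is not. We also show that statement (b) above is false. All results assume the regularity conditions in Section 2.1.

Section 2 presents these bounds and counterexamples. Section 3 determines how large the region of reliable improvement can be and relates our methods to earlier work. Section 4 concludes, and the longer proofs are in the appendices.

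## 2 Reliable Improvement of the Posterior Mode

### 2.1 Background

We assume that $c_1$ and the $f_j$ are positive and twice continuously differentiable, and that the likelihood $L(\theta)$ has the same properties as a function of $\theta$. Let $\ell_n=\log L+\log p_1$. The Fisher information $\mathcal I(\theta)$ is assumed continuous and positive definite, with inverse $\Sigma(\theta)$. We require three standard conditions under $\Pr_{\theta_0}$, each uniformly for $\theta_0$ in compact subsets of $\Theta$.

1. The score $n^{-1/2}\nabla\ell_n(\theta_0)$ converges in distribution to $\mathcal N(0,\mathcal I(\theta_0))$.
2. Whenever $\delta_n\to0$, we have $\sup_{\|\theta-\theta_0\|\le\delta_n}\|n^{-1}\nabla^2\ell_n(\theta)+\mathcal I(\theta_0)\|\to0$ in probability.
3. For each $\delta>0$, we have $\sup_{\|\theta-\theta_0\|>\delta}\ell_n(\theta)-\ell_n(\theta_0)\to-\infty$ in probability.

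Condition 3 follows from the other two if $\log L$ is concave and $p_1$ is bounded. The multinomial and normal regression models of Hagar and Stevens therefore satisfy all three conditions with any bounded $p_1$ of the above form. Modes are measurable selections, defined arbitrarily when no maximizer exists.

We call $c_2$ *smooth* if it is positive and twice continuously differentiable, and is infinitely differentiable whenever $c_1$ and the $f_j$ are. A *competitor* is any sequence of estimators used in place of $\tilde\theta^{(2)}$. Competitors include posterior modes, means and medians under arbitrary priors, which may depend on $n$.

The relevant geometric quantity is the fullness of a simplex (Whitney, 1957). For $K\subset\mathbb R^d$, define

$$\omega_t(K)=\sup_S\frac{\operatorname{vol}(S)}{\operatorname{diam}(S)^d},\qquad \omega(K)=\lim_{t\downarrow0}\omega_t(K).$$

Here $S$ ranges over the nondegenerate $d$-simplices with vertices in $K$ and diameter at most $t$, and an empty supremum is zero. The fullness $\omega(K)$ is unchanged by similarities and by taking the closure of $K$.

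### 2.2 Matching Bounds for Arbitrary Compact Sets

**Theorem 1.** *Assume the conditions of Section 2.1. Let $K\neq\emptyset$ have compact closure in $\Theta$, and let the condition number of $\mathcal I$ be at most $\kappa$ on $K$. There are constants $a,b>0$, depending only on $d$ and $\kappa$, with the following properties.*

*(a) Every competitor satisfies*
$$\limsup_{n\to\infty}\ \sup_{\theta_0\in K}\Pr\nolimits_{\theta_0}(\mathcal D_2\ge\mathcal D_1)\ \ge\ a\,\omega(K).$$

*(b) If $K$ is compact, there is a smooth copula density $c_2$, not depending on $n$, whose posterior mode satisfies*
$$\limsup_{n\to\infty}\ \sup_{\theta_0\in K}\Pr\nolimits_{\theta_0}(\mathcal D_2\ge\mathcal D_1)\ \le\ b\,\omega(K).$$

*(c) Part (b) also holds, for another copula, with $\mathcal D_2\ge\mathcal D_1$ replaced by $\mathcal D_2\le\mathcal D_1$.*

*In (b) and (c), $c_2-c_1$ can be taken compactly supported and arbitrarily small in the $C^2$ norm, with $g=0$ on $K$. We may also require either $g<0$ or $g>0$ at all other points of a neighbourhood of $K$.*

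We prove Theorem 1 in Appendix B. The reason for (a) is that a point inside a simplex cannot be moved closer to all of its vertices at once. When the diameter is of order $n^{-1/2}$, the data cannot reliably distinguish the vertices, and $\tilde\theta^{(1)}$ falls inside the simplex with probability comparable to its fullness. Part (b) shows that this is the only obstruction, up to constants. It remains the only obstruction when we insist on a fixed smooth prior with prescribed marginals.

**Corollary 1.** *Under the conditions of Section 2.1, the following are equivalent for a nonempty compact set $K\subset\Theta$.*

1. *Some competitor satisfies $\Pr_{\theta_0}(\mathcal D_2<\mathcal D_1)\to1$ uniformly on $K$.*
2. *The posterior mode under some smooth copula has this property.*
3. *$\omega(K)=0$.*

A piece of diameter $t$ of a compact $C^1$ hypersurface lies in a slab of width $o(t)$, so such hypersurfaces have fullness zero. The boundary of a square in the plane has fullness at least $1/4$, as right isosceles triangles at a corner show.

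**Corollary 2.** *Under the conditions of Section 2.1, let $\theta_0\in\Theta$ be arbitrary. There is a smooth $c_2$ for which $\theta_0$ is a strict local maximum of $g$ and $\Pr_{\theta_0}(\mathcal D_2\le\mathcal D_1)\to0$. There is another for which $\theta_0$ is a strict local minimum and $\Pr_{\theta_0}(\mathcal D_2<\mathcal D_1)\to1$.*

**Proof of Corollaries 1 and 2.** Corollary 1 combines parts (a) and (b) of Theorem 1. For Corollary 2, apply parts (c) and (b) to $K=\{\theta_0\}$, which has fullness zero. ∎

### 2.3 Illustration with Copula-Based Priors for Linear Regression

The maximum in Corollary 2 is degenerate, but statement (b) of Hagar and Stevens also fails at nondegenerate maxima. Suppose that both priors satisfy the conditions of Section 2.1, and that $g$ has a local maximum at $\theta_0$ with negative definite Hessian $-H$. Write $\Sigma=\Sigma(\theta_0)$. The stationarity equations used in Appendix A give

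$$\tilde\theta^{(2)}-\tilde\theta^{(1)}=-n^{-1}\{\Sigma H+o_P(1)\}(\tilde\theta^{(2)}-\theta_0).$$

Hence $n^2(\mathcal D_1^2-\mathcal D_2^2)$ converges in distribution to $2Z^\top\Sigma HZ$, where $Z\sim\mathcal N(0,\Sigma)$. It follows that

$$\Pr\nolimits_{\theta_0}(\mathcal D_2\le\mathcal D_1)\longrightarrow\Pr(Z^\top\Sigma HZ>0).\tag{1}$$

This limit equals one exactly when $\Sigma H+H\Sigma$ is positive semidefinite. That holds in their simulation, where $\Sigma$ is a multiple of the identity.

Now keep their regression model and their two copulas: $c_1$ is the independence copula, and $c_2$ is the $t_4$-copula with identity correlation matrix. Let the two normal covariates have unit variances and correlation $-0.8$. Take marginal priors $\mathcal N(0,1)$ and $\mathcal N(0,9)$, and let $\theta_0=0$. Both priors are bounded, since $c_2(u)\le C\prod_j\{u_j(1-u_j)\}^{-1/2}$.

In terms of the $t_4$ quantiles $x_j$ of the $u_j$, we have $\log c_2=\text{const}-\|x\|^2/8+O(\|x\|^4)$. Thus $H$ is a positive multiple of $\operatorname{diag}(1,1/9)$. The quadratic form in (1) is a positive multiple of $Z_1^2+\frac89Z_1Z_2+\frac19Z_2^2$, which is a product of two linear forms. The probability that they have the same sign is

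$$1-\pi^{-1}\arctan(3\sqrt7/41)\approx0.939.$$

## 3 Size of the Region of Improvement

### 3.1 Hausdorff Dimension

We now drop uniformity and consider all parameter values at which a competitor eventually does well. Let $\Theta_0\subseteq\Theta$ be a nonempty open set on which the condition number of $\mathcal I$ is at most $\kappa$. Define

$$W_\varepsilon=\Big\{\theta_0\in\Theta_0:\ \limsup_{n\to\infty}\Pr\nolimits_{\theta_0}(\mathcal D_2\ge\mathcal D_1)\le\varepsilon\Big\}.$$

**Theorem 2.** *Assume the conditions of Section 2.1, and let $0\le\varepsilon<1/2$. There are constants $c,C>0$, depending only on $d$ and $\kappa$, and a constant $\eta>0$ that also depends on $\varepsilon$, such that:*

*(a) every competitor satisfies $\dim_H W_\varepsilon\le\min\{d-1+C\varepsilon^2,\ d-\eta\}$;*

*(b) the posterior mode under some smooth copula satisfies $\dim_H W_\varepsilon\ge d-1+c\varepsilon^2$.*

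We prove Theorem 2 in Appendix C. At $\varepsilon=0$, the largest possible dimension is exactly $d-1$. Any positive tolerance permits a larger, fractal region, and the gain in dimension is of order $\varepsilon^2$. The restriction $\varepsilon<1/2$ cannot be removed. Statement (a) of Hagar and Stevens, with the priors interchanged, shows that $W_{1/2}$ can contain an open set.

### 3.2 Practical Implications

Theorem 2 supports the advice of Hagar and Stevens without any assumption on the second prior. Hierarchical priors, rough copulas and other posterior summaries cannot keep the probability of improvement above a fixed level exceeding $1/2$ on a set of full dimension.

Their suggestion to inspect local optima needs more care. At a nondegenerate maximum, one should check the matrix $\Sigma H+H\Sigma$. At a degenerate optimum, knowing that it is a maximum or a minimum does not tell us which mode will be closer.

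The copulas in Theorem 1 are tailored to $K$ and to the model, and they move the mode by $O_P(1/n)$. They mark the limit of what is possible, and we do not propose them for elicitation.

### 3.3 Connections to Other Work

Several ideas in the proofs come from elsewhere. The observation about points in a convex hull goes back to Fejér (1922), and our general lower bound is an integrated halfspace depth in the sense of Tukey (1975). Prescribing a gradient outside thin boundary layers is the idea behind the Lusin-type theorem of Alberti (1991). Here the directions must work for all points of $K$ and all large sample sizes at once, while the marginals stay fixed.

Mattila and Vuorinen (1990) proved the dimension bound $d-1+C\varepsilon^2$ for sets that lie within relative distance $\varepsilon$ of a hyperplane at all small scales. Von Koch curves are the standard examples showing that this order is sharp; see Badger and Lewis (2014). We need a version under the weaker hypothesis of small fullness. We prove it using posterior covariances, building on the link between estimation error and dimension in Wu and Verdú (2011).

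## 4 Discussion

In regular models, the reliability with which a copula can improve the posterior mode on a compact set is determined, up to constants, by the small simplices in that set. A fixed smooth copula does as well, in this sense, as an arbitrary estimator.

We have not identified the best constants in Theorem 1, or the behaviour of the largest dimension as $\varepsilon\uparrow1/2$. Our lower bounds cover posterior means and medians as competitors, but the matching construction is only for modes.

## Supplementary Material

Appendix A gives uniform expansions for the modes. Appendices B and C prove Theorems 1 and 2. Throughout, $T=\tilde\theta^{(1)}$ and $T'=\tilde\theta^{(2)}$, and $\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density. The smallest and largest eigenvalues of the relevant $\Sigma$ are $\sigma_-^2$ and $\sigma_+^2$.

## A Uniform Expansions for the Posterior Modes

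**Lemma 1.** *Let $K\subset\Theta$ be compact. Uniformly for $\theta_0\in K$,*

$$\sqrt n(T-\theta_0)=\Sigma(\theta_0)\,n^{-1/2}\nabla\ell_n(\theta_0)+o_P(1).\tag{A.1}$$

*There is also a positive nonincreasing sequence $\rho_n\to0$ such that the following hold for every $\theta_0\in K$.*

*(i) For each convex Borel set $A$, the probability that $\sqrt n(T-\theta_0)\in A$ is within $\rho_n$ of $\int_A\phi_{\Sigma(\theta_0)}$.*

*(ii) On an event of probability at least $1-\rho_n$, the following holds simultaneously for all $C^1$ functions $g$ with $|g|\le1$. The function $\ell_n+g$ attains its maximum, and each maximizer $T'$ satisfies*

$$T'-T=n^{-1}B\,\nabla g(T')\quad\text{for some matrix }B\text{ with }\|B-\Sigma(\theta_0)\|\le\rho_n.\tag{A.2}$$

**Proof of Lemma 1.** By Condition 3 and a diagonal argument, there are $\delta_n\to0$ such that, with probability tending uniformly to one, $\ell_n(\theta)<\ell_n(\theta_0)-2$ whenever $\|\theta-\theta_0\|\ge\delta_n$. On this event, each $\ell_n+g$ attains its maximum, and does so only in the open ball of radius $\delta_n$ about $\theta_0$.

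For $x,y$ in this ball, $\nabla\ell_n(y)-\nabla\ell_n(x)=-nJ(y-x)$, where $J$ is the average of $-n^{-1}\nabla^2\ell_n$ along the segment. Condition 2 makes $J$ uniformly close to $\mathcal I(\theta_0)$. Taking $(x,y)=(\theta_0,T)$ gives (A.1). Taking $(x,y)=(T,T')$ and using $\nabla\ell_n(T')=-\nabla g(T')$ gives (A.2).

Weak convergence to a nondegenerate normal law is uniform over convex Borel sets (Ranga Rao, 1962). Applying this fact to (A.1), along convergent sequences of parameter values in $K$, gives (i). ∎

## B Proof of Theorem 1

### B.1 The Lower Bound

**Lemma 2.** *Let $n_l\to\infty$ and $x_l\to\theta^*\in\Theta$. For $i=1,\dots,N$, let $\theta_{i,l}=x_l+h_{i,l}/\sqrt{n_l}$ with $h_{i,l}\to h_i$. Put $\Sigma=\Sigma(\theta^*)$. At the sample sizes $n_l$, every competitor satisfies*

$$\liminf_{l\to\infty}\sum_{i=1}^N\Pr\nolimits_{\theta_{i,l}}(\mathcal D_2\ge\mathcal D_1)\ \ge\ \int\inf_{\|v\|=1}\sum_{i=1}^N\phi_\Sigma(z-h_i)\,\mathbf 1\{\langle v,h_i-z\rangle<0\}\,dz.$$

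**Proof of Lemma 2.** Set $\Lambda_{i,l}=L(\theta_{i,l})/L(x_l)$ and $Z_l=\sqrt{n_l}(T-x_l)$. Conditions 1 and 2, Taylor's theorem and (A.1) show that, under $\Pr_{x_l}$,

$$\big(Z_l,(\Lambda_{i,l})_i\big)\ \Rightarrow\ \big(Z,(\phi_\Sigma(Z-h_i)/\phi_\Sigma(Z))_i\big),\qquad Z\sim\mathcal N(0,\Sigma).$$

Let $v$ be the direction of $T'-T$, chosen arbitrarily if $T'=T$. If $\langle v,\theta_{i,l}-T\rangle<0$, then $T'$ is at least as far from $\theta_{i,l}$ as $T$ is. By a change of measure, the sum of the probabilities is therefore at least

$$\mathbb E_{x_l}\inf_{\|v\|=1}\sum_i\Lambda_{i,l}\,\mathbf 1\{\langle v,h_{i,l}-Z_l\rangle<0\}.$$

The integrand is nonnegative. It is lower semicontinuous in $(Z_l,h_{\cdot,l},\Lambda_{\cdot,l})$, being an infimum of a jointly lower semicontinuous function over a compact set. The portmanteau theorem completes the proof. ∎

**Proof of Theorem 1(a).** Suppose $\omega(K)>0$. Choose simplices with vertices in $K$, diameters $t_l\to0$ and fullness tending to $\omega(K)$. Let $x_l$ be one vertex of the $l$th simplex. After passing to a subsequence, $x_l\to\theta^*$.

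Take $n_l=\lceil\sigma_-^2/t_l^2\rceil$, with $\sigma_\pm$ evaluated at $\theta^*$. Along a further subsequence, the rescaled simplices converge to a simplex $S$ with vertices $h_i$, diameter $\sigma_-$ and volume $\omega(K)\sigma_-^d$.

If $z$ is interior to $S$, then for every unit vector $v$ some vertex satisfies $\langle v,h_i-z\rangle<0$. Moreover, $\phi_\Sigma(z-h_i)\ge e^{-1/2}(2\pi)^{-d/2}\sigma_+^{-d}$. Lemma 2 with $N=d+1$ gives the result with

$$a=e^{-1/2}(2\pi\kappa)^{-d/2}/(d+1).\qquad∎$$

### B.2 Construction of the Copula

Let $K$ be compact. Fix signs $\alpha,\beta\in\{-1,1\}$. The choice $\alpha=1$ will give part (b), the choice $\alpha=-1$ will give part (c), and $\beta$ will be the sign of $g$ near $K$.

Choose a compact box $R=\prod_jR_j\subset\Theta$ that contains $K$ in its interior. Enlarge the sequence $\rho_n$ of Lemma 1 so that also

$$\|\mathcal I(x)-\mathcal I(\theta_0)\|\le\rho_n\quad\text{for }\theta_0\in K,\ x\in R,\ \|x-\theta_0\|\le n^{-1/4}.\tag{B.1}$$

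**Step 1: cubes and directions.** For large $k$, let $N_k$ be the largest power of two not exceeding $\min\{k,\rho_{2^k}^{-1/2}\}$, and put $s_k=2^{-k}/N_k$. Then $N_k$ is nondecreasing and tends to infinity. A cube of *generation $k$* is a half-open dyadic cube of side $s_k$. We use only generations $k\ge k_0$, where $k_0$ is large enough that $N_{k_0}\ge2d$.

Call a cube $Q$ of generation $k$ *separated* if some unit vector $v_Q$ satisfies

$$\langle v_Q,\theta-x\rangle\ge s_k\quad\text{for all }x\in\bar Q\text{ and }\theta\in K\text{ with }\|\theta-x\|\le2^{-k}.\tag{B.2}$$

The closure of a separated cube misses $K$. Every generation-$k$ cube at distance more than $2^{-k}$ from $K$ is separated. Hence the maximal separated cubes form a locally finite partition of $\mathbb R^d\setminus K$.

Increase $k_0$ if necessary, and choose a neighbourhood $U$ of $K$, so that all maximal cubes meeting $U$ have closures in the interior of $R$. Let $\mathcal Q$ be the family of these cubes. If $Q\in\mathcal Q$ has side $s$, let $x_Q$ be its centre. Let its *core* $Q^*$ consist of the points of $Q$ at distance at least $s^2$ from its boundary.

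**Step 2: the perturbation.** For each $Q\in\mathcal Q$, choose a nonnegative $C^\infty$ function $\chi_Q$ with compact support in $\operatorname{int}(R)\setminus K$. We require it to be positive on $\bar Q$, equal to one on $Q^*$, and zero on every other core. Local finiteness makes this possible.

Fix $A>\operatorname{diam}(R)\sup_R\|\mathcal I\|$, and set

$$w(x)=\sum_{Q\in\mathcal Q}a_Q\,\chi_Q(x)\big\{\alpha\langle\mathcal I(x_Q)v_Q,\,x-x_Q\rangle+\beta A\big\}.$$

The coefficients $a_Q>0$ are chosen so small that the series converges in every $C^m$ norm. Then $w=0$ on $K$ and $\beta w>0$ on $U\setminus K$. On $Q^*$, we have $\nabla w=\alpha a_Q\mathcal I(x_Q)v_Q$.

**Step 3: the marginals.** Put $q=p_1w$. Let $q_j$ be the integral of $q$ over all coordinates except the $j$th, and let $\bar q=\int q$. Choose $C^\infty$ probability densities $\psi_j$ with compact support in $I_j\setminus R_j$. For $\tau>0$, define

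$$p_2(\theta)=p_1(\theta)+\tau\Big\{q(\theta)-\sum_{j=1}^dq_j(\theta_j)\prod_{i\ne j}\psi_i(\theta_i)+(d-1)\,\bar q\prod_{i=1}^d\psi_i(\theta_i)\Big\}.$$

The expression in braces has compact support, and its $j$th marginal is

$$q_j-\{q_j+(d-1)\bar q\psi_j\}+(d-1)\bar q\psi_j=0.$$

Since $d\ge2$, the expression equals $q$ on $R$. For small $\tau$, the function $p_2$ is therefore a positive density with marginals $f_j$. Its copula density is smooth and as close to $c_1$ as required. We may also assume $|g|\le1$ and $\|\nabla g\|\le1$.

On $R$ we have $g=\log(1+\tau w)$. Thus $g$ has the asserted signs, and

$$\nabla g(x)=\alpha\lambda(x)\,\mathcal I(x_Q)v_Q\quad\text{for }x\in Q^*,\text{ with }\lambda(x)>0.\tag{B.3}$$

### B.3 The Upper Bound

**Proof of Theorem 1(b) and (c).** We bound the probability that $\mathcal D_1^2-\mathcal D_2^2$ fails to have strict sign $\alpha$. Fix $M>1$. All asymptotic estimates below are uniform in $\theta_0\in K$ for this $M$.

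We work on the event in Lemma 1(ii), where $\|T'-T\|=O(1/n)$. Except with probability $\gamma_M+o(1)$, where $\gamma_M\to0$ as $M\to\infty$, we have

$$M^{-1}\le\sqrt n\,\|T'-\theta_0\|\le M.$$

Define $k$ by $2^{-k-1}<\|T'-\theta_0\|\le2^{-k}$. The index $k$ takes a bounded number of possible values, each with $2^k\asymp\sqrt n$. For large $n$, these values satisfy

$$\rho_n\le\rho_{2^k}\le N_k^{-2},\qquad N_k=O(\log n),\qquad ns_k\to\infty.\tag{B.4}$$

There are three cases.

**Case 1: the generation-$k$ cube containing $T'$ is not separated.** Let $P_k$ be the convex hull of the points of $K$ within distance $3\cdot2^{-k}$ of $\theta_0$. We claim that

$$\operatorname{dist}(T',P_k)<(1+\sqrt d)s_k.$$

Otherwise, let $v$ point from $T'$ to its nearest point in $P_k$. Then $\langle v,\theta-T'\rangle\ge(1+\sqrt d)s_k$ on $P_k$. Every $\theta$ that appears in (B.2) belongs to $P_k$, and the cube has diameter $\sqrt d\,s_k$. So $v$ would satisfy (B.2), a contradiction.

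For large $n$, it follows that $T$ lies in

$$A_k=\{y:\ \operatorname{dist}(y,P_k)\le(2+\sqrt d)s_k,\ \ \|y-\theta_0\|>2^{-k-2}\}.$$

To bound the volume of $P_k$, choose a simplex of maximal volume among those with vertices in the compact set that generates $P_k$. If its volume is zero, so is that of $P_k$. Otherwise, denote its vertices by $y_0,\dots,y_d$. Every generating point equals $y_0+\sum_j\lambda_j(y_j-y_0)$ with $|\lambda_j|\le1$, because substituting that point for $y_j$ multiplies the volume by $|\lambda_j|$. Consequently,

$$\operatorname{vol}(P_k)\le2^dd!\,\{\omega(K)+o(1)\}(6\cdot2^{-k})^d.$$

Since $s_k=o(2^{-k})$, Steiner's formula gives the same bound for $\operatorname{vol}(A_k)$.

The set $A_k$ is a difference of two nested convex sets, so Lemma 1(i) applies with error $2\rho_n$. Writing $r_k=\sqrt n\,2^{-k}$, the probability of Case 1 is at most

$$C_d\,\omega(K)\sum_{k\in\mathbb Z}\Big(\frac{r_k}{\sigma_-}\Big)^d\exp\Big(-\frac{r_k^2}{32\sigma_+^2}\Big)+o(1)\ \le\ C_d'\,\kappa^{d/2}\,\omega(K)+o(1).$$

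The constant $C_d'$ does not depend on $M$.

Outside Case 1, and for large $n$, the point $T'$ lies in some $Q\in\mathcal Q$ of generation $k'\le k$. Since $\|\theta_0-T'\|\le2^{-k}\le2^{-k'}$, condition (B.2) yields

$$s_k\le s_{k'}\le\langle v_Q,\theta_0-T'\rangle\le2^{-k}.\tag{B.5}$$

**Case 2: $T'$ lies in $Q\setminus Q^*$.** By (B.5), $T'$ is within $s_{k'}^2\le4^{-k}=O(1/n)$ of the boundary of $Q$. This boundary lies in hyperplanes of the generation-$k$ grid, and only $O(N_k)$ of these hyperplanes are within $2^{1-k}$ of $\theta_0$.

Thus $T$ lies in one of $O(N_k)$ deterministic slabs of width $O(1/n)$. By Lemma 1(i) and (B.4), the probability of Case 2 is

$$O\big(\max_k N_k(n^{-1/2}+\rho_n)\big)=o(1),$$

where the maximum is over the possible values of $k$.

**Case 3: $T'$ lies in $Q^*$.** By (B.5), $\|x_Q-\theta_0\|\le(1+\sqrt d)2^{-k}\le n^{-1/4}$ for large $n$. Combining (A.2), (B.1) and (B.3) gives

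$$T'-T=\alpha\mu(v_Q+e),\qquad 0<\mu=O(1/n),\qquad\|e\|=O(\rho_n).$$

The bound on $\mu$ uses $\|\nabla g\|\le1$. By (B.4) and (B.5),

$$\langle v_Q+e,\theta_0-T'\rangle\ge s_k-O(2^{-k}N_k^{-2})\ge s_k/2.$$

Finally,

$$\mathcal D_1^2-\mathcal D_2^2=\|T'-T\|^2+2\langle T'-T,\theta_0-T'\rangle.$$

The first term is at most $4\mu^2$. The second has sign $\alpha$ and absolute value at least $\mu s_k$. Since $\mu=o(s_k)$, the sum has strict sign $\alpha$ for large $n$.

The limiting worst-case probability of failure is therefore at most $C_d'\kappa^{d/2}\omega(K)+\gamma_M$. Letting $M\to\infty$ completes the proof. ∎

## C Proof of Theorem 2

### C.1 Fullness and Dimension

**Lemma 3.** *Every compact $K\subset\mathbb R^d$ satisfies $\dim_HK\le d-1+C_d\,\omega(K)^2$.*

We use two identities for Gaussian observations. Let $\vartheta$ be a bounded random vector, and let $Y=\sqrt\gamma\,\vartheta+Z$ with independent $Z\sim\mathcal N(0,I_d)$. Write $\Phi=\operatorname{Cov}(\vartheta\mid Y)$ and $m(\gamma)=\mathbb E\operatorname{tr}\Phi$. Let $J(\gamma)$ be the mutual information between $\vartheta$ and $Y$. Then

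$$J'(\gamma)=\tfrac12m(\gamma),\qquad m'(\gamma)=-\mathbb E\operatorname{tr}(\Phi^2).\tag{C.1}$$

The first identity is due to Guo, Shamai and Verdú (2005). The second is a special case of Theorem 2 of Payaró and Palomar (2009).

**Proof of Lemma 3.** Fix $\omega'>\omega(K)$. By splitting $K$ into finitely many small compact pieces, we may assume that all its simplices have fullness at most $\omega'$. We may also assume $\dim_HK>0$. For $0<s<\dim_HK$, Frostman's lemma provides a probability measure on $K$ that gives each ball of radius $r$ mass at most $Cr^s$. Let $\vartheta$ have this law.

Given $Y$, draw $\vartheta_0,\dots,\vartheta_d$ independently from the posterior, and let $S$ be their simplex. Expanding the squared determinant with rows $(1,\vartheta_j^\top)$ gives Wilks's formula

$$\det\Phi=\frac{d!}{d+1}\,\mathbb E\{\operatorname{vol}(S)^2\mid Y\}.$$

Each $Y-\sqrt\gamma\,\vartheta_j$ is marginally standard normal, and $\sqrt\gamma\operatorname{diam}(S)\le2\max_j\|Y-\sqrt\gamma\,\vartheta_j\|$. Hence

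$$\mathbb E\det(\gamma\Phi)\le4^dd!\,\mathbb E\|Z\|^{2d}\,(\omega')^2.\tag{C.2}$$

Next, all nonnegative numbers $\lambda_1,\dots,\lambda_d$ satisfy

$$1-\sum_i(1-\lambda_i)^2\le2^d\prod_i\lambda_i.$$

This is immediate if some $(1-\lambda_i)^2\ge1$. Otherwise, the left side is at most $\prod_i\{1-(1-\lambda_i)^2\}=\prod_i\lambda_i(2-\lambda_i)$.

Apply this inequality to the eigenvalues of $\gamma\Phi$. With (C.1) and (C.2), it gives

$$\frac{d}{d\gamma}\{\gamma^2m(\gamma)\}=d-\mathbb E\operatorname{tr}\{(I_d-\gamma\Phi)^2\}\le d-1+C_d(\omega')^2=:s^*.$$

Integrating from zero yields $m(\gamma)\le s^*/\gamma$. Thus $J(\gamma)\le\frac{s^*}2\log\gamma+O(1)$ as $\gamma\to\infty$.

On the other hand, the Frostman bound implies that the density of $Y$ is at most $C\gamma^{-s/2}$. Since $J$ is the entropy of $Y$ minus that of $Z$, we have $J(\gamma)\ge\frac s2\log\gamma-O(1)$. Therefore $s\le s^*$. Let $s\uparrow\dim_HK$ and $\omega'\downarrow\omega(K)$. ∎

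### C.2 The Upper Bounds

**Proof of Theorem 2(a).** Fix $\varepsilon'\in(\varepsilon,1/2)$. The set $W_\varepsilon$ is covered by countably many sets $V$ such that $\bar V$ is a compact subset of $\Theta_0$ and, for some $n_V$,

$$\Pr\nolimits_{\theta_0}(\mathcal D_2\ge\mathcal D_1)\le\varepsilon'\quad\text{for all }\theta_0\in V\text{ and }n\ge n_V.$$

Theorem 1(a) gives $\omega(\bar V)\le\varepsilon'/a$. Lemma 3 and countable stability of Hausdorff dimension give $\dim_HW_\varepsilon\le d-1+C_d(\varepsilon'/a)^2$. Letting $\varepsilon'\downarrow\varepsilon$ proves the first bound.

For the second bound, fix $\varepsilon'$ and $\varepsilon''$, depending only on $\varepsilon$, with $\varepsilon<\varepsilon'<\varepsilon''<1/2$. There are $M,\delta>0$, depending only on $d$, $\kappa$ and $\varepsilon''$, with the following property. Suppose the eigenvalues of $\Sigma$ lie in $[1,\kappa]$. Suppose also that a family of grid cubes of side $\delta$ covers the ball of radius $M$ about $z$, and that one point $h_i$ is chosen in each cube. Then every unit vector $v$ satisfies

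$$\delta^d\sum_i\phi_\Sigma(z-h_i)\,\mathbf 1\{\langle v,h_i-z\rangle<0\}\ge\varepsilon''.\tag{C.3}$$

Indeed, the left side is a Riemann sum for a halfspace of Gaussian measure $1/2$. Choose $M$ to control the Gaussian tail. The remaining error is $O(\delta)$, because the densities are uniformly Lipschitz and the cubes that meet the boundary lie in a slab of width $2\sqrt d\,\delta$.

Choose an integer $N\ge2$ with $N\delta>2M$ and $\{1-2M/(N\delta)\}^d\varepsilon''>\varepsilon'$. We claim that every sufficiently small axis-parallel cube, when divided into $N^d$ equal subcubes, has a subcube that misses $V$.

If not, there are cubes with sides $t_l\to0$ all of whose subcubes meet $V$. Pass to a subsequence along which the centres converge to some $\theta^*\in\bar V$, and take $n_l=\lceil(N\delta\sigma_-/t_l)^2\rceil$. Choose one point of $V$ in each subcube, and pass to a further subsequence along which the rescaled points converge. Lemma 2 and (C.3), after a change of scale by $\sigma_-$, give

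$$N^d\varepsilon'\ge\delta^{-d}(N\delta-2M)^d\varepsilon''.$$

This contradicts the choice of $N$.

Iterating the claim covers the part of $V$ in a small cube of side $t$ by $(N^d-1)^j$ cubes of side $tN^{-j}$. Hence $\dim_HV\le\log(N^d-1)/\log N<d$. As $N$ depends only on $d$, $\kappa$ and $\varepsilon$, the second bound follows. ∎

### C.3 The Matching Example

**Proof of Theorem 2(b).** If $\varepsilon=0$, apply Theorem 1(b) to a compact $(d-1)$-dimensional disc in $\Theta_0$.

If $\varepsilon>0$, assume without loss of generality that $b\ge1$, and put $\delta=\varepsilon/(2b)\le1/4$. In the complex plane, let $\Delta$ be the triangle with vertices $0$, $1$ and $\zeta=(1+i\tan\delta)/2$. Define the similarities

$$G_1(z)=\zeta\bar z,\qquad G_2(z)=\zeta+\bar\zeta\bar z.$$

The triangle $G_1\Delta$ has vertices $0,\zeta,|\zeta|^2$, and $G_2\Delta$ has vertices $\zeta,1,1-|\zeta|^2$. They lie in $\Delta$ and meet only at $\zeta$. The open set condition therefore holds. By the Moran–Hutchinson formula (Falconer, 2003), the attractor $\Gamma=G_1\Gamma\cup G_2\Gamma$ has dimension

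$$\dim_H\Gamma=\frac{\log2}{\log(2\cos\delta)}\ge1+\frac{\delta^2}2.$$

We claim that every finite set $E\subset\Gamma$ lies in a strip of width $2\delta\operatorname{diam}(E)$. We may suppose that $E$ has at least two points. Choose a smallest iterated image of $\Gamma$ that contains $E$, and rescale it to $\Gamma$. Then $E$ meets both $G_1\Gamma$ and $G_2\Gamma$.

As seen from $\zeta$, the two triangles lie below the horizontal, within angle $2\delta$ of the leftward and rightward directions respectively. For each $z\in E$, there is thus a point $y\in E$ in the other triangle with $\langle z-\zeta,y-\zeta\rangle\le0$. It follows that $|z-\zeta|\le|z-y|\le\operatorname{diam}(E)$. Hence $z$ lies at most $\operatorname{diam}(E)\sin2\delta$ below $\zeta$, which proves the claim.

Let $K$ be a similar copy of $\Gamma\times[0,1]^{d-2}$ inside $\Theta_0$. By the claim, a simplex of diameter $t$ with vertices in $K$ lies in a box with one side $2\delta t$ and all other sides $t$. Therefore $\omega(K)\le2\delta=\varepsilon/b$. Theorem 1(b) supplies a smooth copula for which $K\subseteq W_\varepsilon$.

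Finally, $\dim_H(E\times E')\ge\dim_HE+\dim_HE'$ for compact sets (Falconer, 2003). We conclude that

$$\dim_HW_\varepsilon\ge d-1+\frac{\varepsilon^2}{8b^2}.\qquad∎$$

## References

Alberti, G. (1991). A Lusin type theorem for gradients. *J. Funct. Anal.* 100, 110–118.

Badger, M. and S. Lewis (2014). Local set approximation: Mattila–Vuorinen type sets, Reifenberg type sets, and tangent sets. arXiv:1409.7851.

Elfadaly, F. G. and P. H. Garthwaite (2017). Eliciting Dirichlet and Gaussian copula prior distributions for multinomial models. *Stat. Comput.* 27, 449–467.

Falconer, K. (2003). *Fractal Geometry*, 2nd ed. Wiley.

Fejér, L. (1922). Über die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen. *Math. Ann.* 85, 41–48.

Ghosh, J. K., P. K. Sen and R. Mukerjee (1994). Second-order Pitman closeness and Pitman admissibility. *Ann. Statist.* 22, 1133–1141.

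Guo, D., S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 1261–1282.

Hagar, L. and N. T. Stevens (2023). Posterior ramifications of prior dependence structures. arXiv:2312.06437.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1, 277–330.

Mattila, P. and M. Vuorinen (1990). Linear approximation property, Minkowski dimension, and quasiconformal spheres. *J. London Math. Soc.* 42, 249–266.

Michimae, H. and T. Emura (2022). Bayesian ridge estimators based on copula-based joint prior distributions for regression coefficients. *Comput. Statist.* 37, 2741–2769.

Payaró, M. and D. P. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55, 3613–3628.

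Pitman, E. J. G. (1937). The "closest" estimates of statistical parameters. *Proc. Cambridge Philos. Soc.* 33, 212–222.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33, 659–680.

Sen, P. K. (1986). Are BAN estimators the Pitman-closest ones too? *Sankhyā A* 48, 51–58.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Int. Congress of Mathematicians* 2, 523–531.

Vovk, V. (2009). Superefficiency from the vantage point of computability. *Statist. Sci.* 24, 73–86.

Whitney, H. (1957). *Geometric Integration Theory*. Princeton University Press.

Wilson, K. J. (2018). Specification of informative prior distributions for multinomial models using vine copulas. *Bayesian Anal.* 13, 749–766.

Wu, Y. and S. Verdú (2011). MMSE dimension. *IEEE Trans. Inform. Theory* 57, 4857–4879.
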